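\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,adjustbox}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ones}{\mathbf 1}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\cost}{\mathsf M}

\title{On Cayley graphs with finite-time consensus\\ and the parity of the number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-peer exponential graphs, hyper-cubes and hyper-cuboids compute an exact average in finitely many rounds. They are Cayley graphs, so all agents follow the same rule, but they are sparse only when the number $n$ of agents has no large prime factor. We ask whether the symmetry forces this restriction, and find that the answer depends on the parity of $n$. For every even $n$, we construct $O(\log n)$ perfect matchings on the dihedral group, each carrying a single weight, that average exactly. The matchings and weights come from the Euclidean algorithm. With two peers per round, $\lceil\log_2 n\rceil$ rounds suffice. In contrast, an abelian group needs at least $p-1$ messages per agent if the prime $p$ divides $n$. For odd $n$ outside a set of arbitrarily small density, every group needs a number of messages that grows like a power of $n$. For $n=kp$ with $k$ fixed and $p$ prime, the optimal number of messages is $\Theta(\log n)$ if $\gcd(k,p-1)>1$ and $\Theta(n)$ otherwise.
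\end{abstract}

\section{Introduction}\label{sec:intro}

We consider factorizations
\begin{equation}\label{eq:ftc}
    W^{(\tau-1)}\cdots W^{(1)}W^{(0)}=\tfrac1n\ones\ones\tran
\end{equation}
into sparse, nonnegative, doubly stochastic $n\times n$ matrices. Each factor is one round of communication among $n$ agents, and \eqref{eq:ftc} says that after $\tau$ rounds every agent holds the exact average. This is the \emph{finite-time consensus} property. Nguyen, Jiang, Ying and Uribe~\cite{NJYU} use such sequences in gradient tracking. They study three time-varying families: one-peer exponential graphs, one-peer hyper-cubes and $p$-peer hyper-cuboids.

These families have a feature that \eqref{eq:ftc} does not require. The agents form a group, and in each round every agent uses the same offsets and the same weights. No agent has a special role, and all carry the same load. The families also share a weakness. The first two need $n$ to be a power of two, and the third needs a round of degree at least $p-1$ whenever the prime $p$ divides $n$. The sparse constructions known for general $n$ remove the weakness by treating agents differently or by giving them extra memory. We ask whether this is necessary:
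\begin{quote}
\emph{For which $n$ can agents that all follow the same rule reach finite-time consensus with few messages?}
\end{quote}

\paragraph{Contributions}
Our main result is that every even $n$ admits such a rule, with one peer per round and $O(\log n)$ rounds (Theorem~\ref{thm:onepeer}). In round $l$, each agent $i\in\Z_n$ performs
\begin{equation}\label{eq:round}
    x_i\leftarrow(1-w_l)\,x_i+w_l\,x_{c_l-i},
\end{equation}
where $c_l$ is odd. For example, ten agents average exactly in four rounds with
\begin{equation}\label{eq:ten}
    (c_l,w_l)=(1,\tfrac12),\ (3,\tfrac13),\ (-1,\tfrac25),\ (5,\tfrac12).
\end{equation}
The order $\log n$ is optimal, and no one-peer rule exists for odd $n>1$. If two peers are allowed, then $\lceil\log_2n\rceil$ rounds suffice for every even $n$ (Theorem~\ref{thm:multi}). The underlying group is dihedral, and its noncommutativity is essential. When $n/2$ is prime, every abelian group needs at least $n/2-1$ messages per agent (Proposition~\ref{prop:quotient}).

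For odd $n$, we show that the weakness of the hyper-cuboids is usually unavoidable, whatever the group and the weights (Theorem~\ref{thm:density}). There are infinite families of exceptions, which we obtain by replacing reflections with rotations of odd order (Theorem~\ref{thm:simplex}). This determines the order of the optimal number of messages when $n$ is a fixed multiple of a prime (Corollary~\ref{cor:dichotomy}). For instance, $3p$ agents need $\Theta(\log p)$ messages each if $p\equiv1\pmod3$, and $\Theta(p)$ if $p\equiv2\pmod 3$.

\paragraph{Outline}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:cayley} defines Cayley sequences and reduces their design to identities between functions on a lattice. Section~\ref{sec:constructions} gives the constructions, and Section~\ref{sec:lower} gives the lower bounds and their consequences. Two longer proofs are deferred to the appendices.

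\section{Related work}\label{sec:related}

Shi et al.~\cite{Shi} show that symmetric pairwise averaging with weight $\frac12$ reaches finite-time consensus exactly when $n$ is a power of two. One-peer exponential graphs~\cite{Ying} work for the same sizes. The hyper-cuboids of~\cite{NJYU} work for every $n$, and with the prime factorization $n=p_0\cdots p_{\tau-1}$ they use $\sum_l(p_l-1)$ messages per agent. The Base-$(k+1)$ graphs of Takezawa et al.~\cite{Takezawa} and the factorizations of Jiang et al.~\cite{Jiang} handle arbitrary $n$ by splitting the agents into clusters of unequal size, with weights that depend on the cluster. Ding et al.~\cite{Ding} average exactly in $\lceil\log_2n\rceil$ rounds, but each agent keeps a second vector, so their method is not of the form~\eqref{eq:ftc}. Table~\ref{tab:compare} compares the sequences. We match the order of the round count in~\cite{Takezawa} and do not improve its constant. What is new is that this order is reached without breaking the symmetry.

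Carli et al.~\cite{Carli} prove that \emph{static} abelian Cayley graphs of bounded degree mix slowly. That result does not extend to sequences, as the one-peer hyper-cube shows. Faber~\cite{Faber} studies exact summation on a prescribed symmetric network. The matchings $i\leftrightarrow c-i$ in~\eqref{eq:round} are, up to relabeling, of the kind that Kn\"odel~\cite{Knodel} used to spread information among an even number of parties. There each party forwards everything it knows, so no weights have to be found.

The closest work is that of Amir, Blachar, Ghosh and Vishne~\cite{Amir}, which follows a study of lazy transpositions by Angel and Holroyd~\cite{Angel}. They call a finite group \emph{mixable} if, in our terms, it has a one-peer Cayley sequence with finite-time consensus, and they call the least number of rounds its \emph{mixing length}. They observe that quotients of odd order are an obstruction, and they prove that many groups are mixable, including the dihedral groups. To our knowledge, the earlier bounds for the dihedral group of order $n$ are linear in $n$ when $n/2$ is prime. Theorem~\ref{thm:onepeer} shows that its mixing length is $\Theta(\log n)$.

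Several of our ingredients are classical. The identities in Lemma~\ref{lem:tent} are instances of knot insertion for linear B-splines~\cite{Boehm}. Repeating just one of them gives the coin-turning walk with probabilities $\frac13,\frac14,\ldots$, a relative of P\'olya's urn~\cite{Englander}. Short schedules exist by Selberg's expansion theorem~\cite{Selberg,Lubotzky}. The lower bounds rest on Chebotar\"ev's theorem on roots of unity, in the form given by Tao~\cite{Tao}.

\begin{table}[t]
\caption{Sequences with finite-time consensus. Here $P$ is the largest prime factor of $n$, $B\ge2$ is an integer, and $q$ is a prime.}\label{tab:compare}
\centering
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{lcccc}\toprule
Topology & Size $n$ & Cayley & Maximum degree & Rounds\\\midrule
One-peer exponential~\cite{Ying}, hyper-cube~\cite{Shi} & power of $2$ & yes & $1$ & $\log_2n$\\
Hyper-cuboid~\cite{NJYU} & any & yes & $P-1$ & number of prime factors\\
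Base-$(k+1)$~\cite{Takezawa} & any & no & $k$ & $\le2\log_{k+1}n+2$\\\midrule
Theorem~\ref{thm:onepeer} & even & yes & $1$ & $O(\log n)$\\
Theorem~\ref{thm:multi} & even, $\ge4$ & yes & $\le 2B-2$ & $\le 2+\lceil\log_B(n/4)\rceil$\\
Theorem~\ref{thm:simplex} & $q\times$ primes $\equiv1\bmod q$ & yes & $\le q4^{q-1}$ & $\le3+\log_2(n/q)$\\\bottomrule
\end{tabular}
\end{adjustbox}
\end{table}

\section{Finite-time consensus on groups}\label{sec:cayley}

\paragraph{Notation}
We write $\Z_m$ for the integers modulo $m$, $\delta_0$ for the indicator function of the origin, and $*$ for convolution. Logarithms without a base are natural.

\subsection{Definition}

Let the agents be the elements of a group $G$ of order $n$. A probability vector $\mu$ on $G$ defines a doubly stochastic matrix $W_\mu$ by
\[
    (W_\mu x)(g)=\sum_{s\in G}\mu(s)\,x(s^{-1}g).
\]
Its \emph{degree} $\deg\mu$ is the number of elements $s\ne1$ with $\mu(s)>0$. In the round $W_\mu$, each agent sends and receives $\deg\mu$ messages.

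\begin{definition}\label{def:cayley}
A \emph{Cayley sequence} on $G$ is a sequence $W^{(l)}=W_{\mu_l}$, $l=0,\ldots,\tau-1$. Its \emph{cost} is $\sum_l\deg\mu_l$. It is \emph{one-peer} if $\deg\mu_l\le1$ for all $l$. We denote by $\cost(n)$ the least cost of a Cayley sequence satisfying~\eqref{eq:ftc}, over all groups of order $n$.
\end{definition}

This definition expresses that the schedule looks the same from every agent. Indeed, suppose that a transitive group of permutations of the agents preserves each matrix in~\eqref{eq:ftc}, together with a numbering of each agent's incoming links in each round. A permutation in this group that fixes an agent also fixes its in-neighbors. It then fixes every agent, because \eqref{eq:ftc} makes the union graph strongly connected. The group therefore acts simply transitively, and the sequence is a Cayley sequence. For one-peer graphs the numbering is automatic.

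Since $W_\mu W_\nu=W_{\mu*\nu}$, condition~\eqref{eq:ftc} holds if and only if $\mu_{\tau-1}*\cdots*\mu_0$ is uniform on $G$. Comparing the sizes of the supports gives
\begin{equation}\label{eq:support}
    n\le\prod_l(1+\deg\mu_l),\qquad\text{and hence}\qquad\cost(n)\ge\log_2n.
\end{equation}
Averaging in a single round, or over the two factors of a direct product in turn, gives
\begin{equation}\label{eq:product}
    \cost(n)\le n-1,\qquad\cost(n_1n_2)\le\cost(n_1)+\cost(n_2).
\end{equation}
Applied to cyclic groups, these two operations produce the hyper-cuboids.

\subsection{Profiles on a lattice}\label{sec:profiles}

Our groups are semidirect products. Let $h\in\Z_m$ satisfy $h^q=1$. The group $G=\Z_m\rtimes\Z_q$ consists of the pairs $(t,i)$ with product $(t,i)(t',i')=(t+h^it',i+i')$. It acts transitively on $\Z_m$ by $j\mapsto h^ij+t$, and the stabilizer of $0$ is $H=\{(0,i):i\in\Z_q\}$.

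We lift this action to a lattice. Let $\sigma$ be an automorphism of $\Z^r$ with $\sigma^q=1$, and let $\varphi\colon\Z^r\to\Z_m$ be a homomorphism with $\varphi(\sigma v)=h\varphi(v)$. A \emph{profile} is a nonzero, finitely supported function $f\colon\Z^r\to\R_{\ge0}$. A \emph{copy} of $f$ is its image under a map $v\mapsto\sigma^iv+t$ with $t\in\Z^r$. A \emph{step of degree $d$} replaces $f$ by a profile that is a nonnegative linear combination of $f$ and at most $d$ copies of $f$. We call $f$ \emph{balanced} if $\sum_{v:\varphi(v)=j}f(v)$ is the same for all $j\in\Z_m$.

\begin{lemma}\label{lem:lift}
Suppose that steps of degrees $d_1,\ldots,d_k$ lead from $\delta_0$ to a balanced profile. Then $G$ has a Cayley sequence with finite-time consensus and $k+1$ rounds, of degrees at most $q-1,d_1,\ldots,d_k$.
\end{lemma}

\begin{proof}
Divide the coefficients of step $l$ by their sum. This gives a probability distribution on the maps $v\mapsto\sigma^iv+t$, supported on the identity and at most $d_l$ other maps. Let $\mu_l$ be its image in $G$ under $(t,i)\mapsto(\varphi(t),i)$, and let $\mu_0$ be uniform on $H$. Draw $s_l\sim\mu_l$ independently.

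Since $\varphi(\sigma^iv+t)=h^i\varphi(v)+\varphi(t)$, the law of the point $s_k\cdots s_1\cdot0$ is proportional to the image of the final profile under $\varphi$. This law is uniform on $\Z_m$, so the coset $s_k\cdots s_1H$ is uniform. Hence $s_k\cdots s_1s_0$ is uniform on $G$.
\end{proof}

\section{Sparse Cayley sequences}\label{sec:constructions}

\subsection{One-peer dihedral graphs}\label{sec:onepeer}

\begin{theorem}\label{thm:onepeer}
There is an absolute constant $C$ with the following property. For every even $n\ge2$, there is a sequence of at most $C\log_2n$ rounds of the form~\eqref{eq:round}, with odd integers $c_l$ and rational weights $w_l\in(0,\frac12]$, that has finite-time consensus. It is a one-peer Cayley sequence on the dihedral group of order $n$.
\end{theorem}

Because $n$ is even and $c_l$ is odd, the map $i\mapsto c_l-i$ is an involution of $\Z_n$ without fixed points. Each graph is therefore a perfect matching, and each weight matrix is symmetric and positive semidefinite.

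Write $n=2m$. The $n$ permutations $i\mapsto i+2t$ and $i\mapsto2t+1-i$, with $t\in\Z_m$, form a group that acts simply transitively on $\Z_n$. If we identify the group element $g$ with the agent $g(0)$, then \eqref{eq:round} is a Cayley round of degree one. The two permutations send the pair $\{2j,2j+1\}$ to the pairs with indices $j+t$ and $t-j$, respectively. This identifies the group with $\Z_m\rtimes\Z_2$, where $h=-1$.

We apply Section~\ref{sec:profiles} with $r=1$, $\sigma=-1$, and $\varphi$ the reduction modulo $m$. The initial round $\mu_0$ of Lemma~\ref{lem:lift} is then $(c,w)=(1,\frac12)$, and
\begin{equation}\label{eq:dictionary}
    \text{the step}\quad f(j)\mapsto f(j)+\lambda f(t-j)\quad\text{is the round}\quad(c,w)=\Big(2t+1,\frac{\lambda}{1+\lambda}\Big).
\end{equation}

It remains to find a family of profiles that is preserved by such steps and can grow quickly. One-peer exponential graphs use the indicator functions of intervals, whose lengths double. We use asymmetric tents. For positive integers $a$ and $b$, let $\Lambda_{a,b}$ take the values $0,1,0$ at the points $-a,0,b$, be linear between consecutive points, and vanish outside $[-a,b]$. On the integers, $\Lambda_{1,1}=\delta_0$.

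\begin{lemma}\label{lem:tent}
For all $j\in\Z$,
\begin{align}
    \Lambda_{a,b}(j)+\tfrac{a}{a+b}\,\Lambda_{a,b}(b-j)&=\Lambda_{a,a+b}(j),\label{eq:R}\\
    \Lambda_{a,b}(j)+\tfrac{b}{a+b}\,\Lambda_{a,b}(-a-j)&=\Lambda_{a+b,b}(j).\label{eq:L}
\end{align}
If $m$ divides $a+b$, then the profile $\Lambda_{a,b}(j)+\Lambda_{a,b}(b-j)$ is balanced.
\end{lemma}

\begin{proof}
The copy $\Lambda_{a,b}(b-j)$ is the tent with values $0,1,0$ at $0,b,a+b$. Hence $\Lambda_{a,b}(j)+\lambda\Lambda_{a,b}(b-j)$ interpolates linearly the values $0,1,\lambda,0$ at the points $-a,0,b,a+b$. For $\lambda=a/(a+b)$, the last three interpolation points are collinear, which proves~\eqref{eq:R}. Identity~\eqref{eq:L} follows from~\eqref{eq:R} and $\Lambda_{a,b}(-j)=\Lambda_{b,a}(j)$.

For $\lambda=1$, the sum rises from $0$ to $1$ on $[-a,0]$, equals $1$ on $[0,b]$, and falls to $0$ on $[b,a+b]$. The last interval is the first one shifted by $a+b$, and the values at corresponding points add up to $1$. Thus the profile sums to $1$ over every residue class modulo $a+b$. It therefore sums to $(a+b)/m$ over every class modulo $m$.
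\end{proof}

One round of communication thus performs one step of the subtractive Euclidean algorithm in reverse. In matrix form, \eqref{eq:R} and \eqref{eq:L} multiply the column vector $(a,b)$ by
\[
    R=\begin{bmatrix}1&0\\1&1\end{bmatrix}\qquad\text{and}\qquad L=\begin{bmatrix}1&1\\0&1\end{bmatrix},
\]
respectively. Call a word in $L$ and $R$ \emph{admissible} for $m$ if applying its letters in turn to $(1,1)$ gives a pair $(a,b)$ with $m\mid a+b$. Algorithm~\ref{alg:euclid} turns such a word into a schedule.

\begin{algorithm}[ht]
\caption{One-peer dihedral schedule for $n=2m$ agents}\label{alg:euclid}
\begin{algorithmic}[1]
\State Input: a word in $L$ and $R$ that is admissible for $m$.
\State Run \eqref{eq:round} with $(c,w)=(1,\frac12)$, and set $(a,b)\leftarrow(1,1)$.
\For{each letter of the word}
    \State If it is $R$, run \eqref{eq:round} with $(c,w)=\big(2b+1,\frac{a}{2a+b}\big)$, and set $b\leftarrow a+b$.
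    \State If it is $L$, run \eqref{eq:round} with $(c,w)=\big(1-2a,\frac{b}{a+2b}\big)$, and set $a\leftarrow a+b$.
\EndFor
\State Run \eqref{eq:round} with $(c,w)=(2b+1,\frac12)$.
\end{algorithmic}
\end{algorithm}

Insisting on $a+b=m$ would require a fraction with denominator $m$ whose partial quotients have a small sum, a problem related to Zaremba's conjecture. Since any multiple of $m$ will do, we can work in a finite matrix group instead. Let $\Gamma_m=\mathrm{SL}_2(\Z_m)/\{\pm I\}$. We use the following standard consequence of Selberg's eigenvalue bound~\cite{Selberg}; see \cite[\S\S4.3--4.4]{Lubotzky}. There is an absolute constant $\gamma>0$ such that, for all $m\ge2$ and all $A\subseteq\Gamma_m$ with $|A|\le|\Gamma_m|/2$,
\begin{equation}\label{eq:selberg}
    \big|(LA\cup L^{-1}A\cup RA\cup R^{-1}A)\setminus A\big|\ge\gamma|A|.
\end{equation}

\begin{lemma}\label{lem:word}
Every $m\ge2$ has an admissible word of length $O(\log m)$.
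\end{lemma}

\begin{proof}
We have $|L^{-1}A\setminus A|=|A\setminus LA|=|LA\setminus A|$, and likewise for $R$. By~\eqref{eq:selberg}, if $|A|\le|\Gamma_m|/2$, then $|A\cup LA\cup RA|\ge(1+\gamma/4)|A|$.

Let $A_k\subseteq\Gamma_m$ be the set of products of at most $k$ factors from $\{L,R\}$. Since $|\Gamma_m|\le m^4$, we have $|A_k|>|\Gamma_m|/2$ for some $k=O(\log m)$. For each $g\in\Gamma_m$, the sets $A_k$ and $gA_k^{-1}$ must then intersect, so $g\in A_{2k}$. Take $g=R^{-2}$. The corresponding word sends $(1,1)$ to a pair congruent to $\pm(1,-1)$ modulo $m$, so it is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onepeer}]
For $n=2$, the round $(1,\frac12)$ suffices. For $n\ge4$, run Algorithm~\ref{alg:euclid} with the word from Lemma~\ref{lem:word}. By~\eqref{eq:dictionary} and Lemma~\ref{lem:tent}, the loop leads from $\delta_0$ to a tent $\Lambda_{a,b}$ with $m\mid a+b$, and the last round produces a balanced profile. Lemma~\ref{lem:lift} gives finite-time consensus. The number of rounds is the length of the word plus two, and all weights lie in $(0,\frac12]$.
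\end{proof}

A shortest admissible word can be found by breadth-first search on the pairs $(a,b)$ modulo $m$. Table~\ref{tab:examples} lists examples that can be checked by hand. Its first row is~\eqref{eq:ten}.

\begin{table}[ht]
\caption{Messages per agent for Algorithm~\ref{alg:euclid} and for the cheapest hyper-cuboid. Letters are applied from left to right.}\label{tab:examples}
\centering
\begin{tabular}{rlcrr}\toprule
$n$ & Word & Final $(a,b)$ & Algorithm~\ref{alg:euclid} & Hyper-cuboid\\\midrule
$10$ & $RL$ & $(3,2)$ & $4$ & $5$\\
$86$ & $RLLRLRR$ & $(12,31)$ & $9$ & $43$\\
$254$ & $LRRRRLLRLR$ & $(49,78)$ & $12$ & $127$\\
$3194$ & $(RL)^7$ & $(987,610)$ & $16$ & $1597$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Dihedral graphs with several peers}

With two or more peers and directed links, Selberg's theorem is not needed and the constants are explicit.

\begin{theorem}\label{thm:multi}
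Let $n\ge4$ be even and let $B\ge2$ be an integer. The dihedral group of order $n$ has a Cayley sequence with finite-time consensus that consists of two rounds of degree at most one and at most $\lceil\log_B(n/4)\rceil$ rounds of degree at most $2B-2$. In particular, $\lceil\log_2n\rceil$ rounds of degree at most two suffice, and
\[
    \log_2n\le\cost(n)\le2\lceil\log_2n\rceil-2.
\]
\end{theorem}

\begin{proof}
Write $n=2m$ and keep the setting of Section~\ref{sec:onepeer}. For $s\ge2$, define the ramp $\rho_s$ by $\rho_s(j)=j+1$ for $-1\le j\le s-2$ and $\rho_s(j)=0$ elsewhere. Then $\rho_2=\delta_0$. We claim that if $2\le s'\le2B^k$, then $\rho_{s'}$ is reached from $\delta_0$ in at most $k$ steps of degree $2B-2$.

The case $k=0$ is trivial. If $s'\le2B$, then $\rho_{s'}$ is supported on $0$ and at most $2B-2$ other points, so one step suffices. Otherwise put $s=\lceil s'/B\rceil$. Then $2<s\le2B^{k-1}$ and
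\[
    (B-1)(s-1)\le s'-s\le(B-1)s.
\]
The difference $\rho_{s'}-\rho_s$ is supported on $s'-s$ consecutive integers. We can therefore split its support into $B-1$ blocks of length $s$ or $s-1$. On each block its values are $y,y+1,y+2,\ldots$ for some $y\ge1$. For the two block lengths we have, respectively,
\begin{align*}
    y+j&=\Big(1+\frac{y}{s-1}\Big)\,j+\frac{y}{s-1}\,(s-1-j),&&0\le j\le s-1,\\
    y+j&=\Big(1+\frac{y-1}{s}\Big)(j+1)+\frac{y-1}{s}\,(s-1-j),&&0\le j\le s-2.
\end{align*}
Each right-hand side is a nonnegative combination of one translated and one reflected copy of $\rho_s$, both supported in the block. Thus $\rho_{s'}$ follows from $\rho_s$ in one step of degree $2B-2$, and the claim follows by induction on $k$.

The claim gives $\rho_m$ after at most $\lceil\log_B(m/2)\rceil$ steps. One more step, of degree one, gives $\rho_m(j)+\rho_m(m-3-j)$. This profile equals $m-1$ on the $m$ integers $-1,\ldots,m-2$ and vanishes elsewhere, so it is balanced. Lemma~\ref{lem:lift} gives the sequence. The bounds on $\cost(n)$ follow from the case $B=2$ and~\eqref{eq:support}.
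\end{proof}

By~\eqref{eq:support}, degree $2B-2$ requires at least $\log_{2B-1}n$ rounds. For even $n$, the trade-off between degree and rounds therefore has the best possible order, regardless of how $n$ factors.

\subsection{Rotations of odd order}

A group of odd order contains no reflection, but it may contain a rotation of prime order $q$. The two orientations of a ramp are the barycentric coordinates of an interval. The $q$ barycentric coordinates of a simplex, which a rotation permutes cyclically, can play the same role.

\begin{theorem}\label{thm:simplex}
Let $q$ be a prime, and let $m>1$ be an integer whose prime factors are all congruent to $1$ modulo $q$. Then some group of order $qm$ has a Cayley sequence with finite-time consensus, at most $3+\log_2m$ rounds, and degree at most $q4^{q-1}$ in each round. In particular, $\cost(qm)\le q4^q\log_2m$.
\end{theorem}

The proof is given in Appendix~\ref{app:simplex}.

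\section{Analysis of the communication cost}\label{sec:lower}

\subsection{Obstructions from quotients}

A surjective homomorphism preserves convolutions and uniform distributions, and it does not increase degrees. A Cayley sequence with finite-time consensus on $G$ therefore induces one on every quotient of $G$. Part~(a) below is the obstruction noted in~\cite{Amir}. Part~(b) is a short consequence of the uncertainty principle of~\cite{Tao}: if $p$ is prime and $f\colon\Z_p\to\mathbb C$ is nonzero, then the sizes of the supports of $f$ and of its Fourier transform add up to at least $p+1$.

\begin{proposition}\label{prop:quotient}
Consider a Cayley sequence on $G$ with finite-time consensus.
\begin{enumerate}
    \item[(a)] If $G$ has a nontrivial quotient of odd order, then the sequence is not one-peer.
    \item[(b)] If $G$ has a quotient of prime order $p$, then the cost of the sequence is at least $p-1$.
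\end{enumerate}
\end{proposition}

\begin{proof}
In both parts we pass to the quotient.

(a) A one-peer round is $(1-w)I+wP$, where $w\in[0,1]$ and $P$ is a permutation matrix of odd order. Its eigenvalues are $1-w+w\zeta$ with $|\zeta|=1$ and $\zeta\ne-1$, and these are nonzero. A product of such rounds is invertible, so it does not have rank one.

(b) The support of $\mu_l$ has at most $1+\deg\mu_l$ points, so its Fourier transform has at most $\deg\mu_l$ zeros. The product of these transforms vanishes at all $p-1$ nonzero frequencies.
\end{proof}

Together with Theorem~\ref{thm:onepeer} and~\eqref{eq:support}, part~(a) settles the one-peer case up to a constant factor.

\begin{corollary}
For $n\ge2$, a one-peer Cayley sequence with finite-time consensus on $n$ agents exists if and only if $n$ is even. The least number of rounds is then $\Theta(\log n)$.
\end{corollary}

An abelian group has a quotient of order $p$ for every prime $p$ dividing $n$. By part~(b), the cost of the cheapest hyper-cuboid exceeds that of the best abelian sequence by at most a factor equal to the number of prime factors of $n$, counted with multiplicity. For prime $n$, it is exactly optimal: $\cost(n)=n-1$.

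\subsection{Odd numbers of agents}

For a prime $p\mid n$, let $q_n(p)$ be the smallest prime that divides both $n$ and $p(p-1)$. Thus $q_n(p)=p$ exactly when $\gcd(n,p-1)=1$. Put
\[
    \kappa(n)=\max_{p\mid n}q_n(p).
\]
Note that $\kappa(n)=2$ for every even $n$.

\begin{theorem}\label{thm:kappa}
Let $n\ge2$ and $\kappa=\kappa(n)$.
\begin{enumerate}
    \item[(a)] We have $\cost(n)\le\kappa4^\kappa\log_2n$.
    \item[(b)] If $p$ is a prime with $p\mid n$ and $p^2\nmid n$, then $\cost(n)\ge q_n(p)-1$. In particular, $\cost(n)\ge\kappa-1$ if $n$ is squarefree.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $Q=\{q_n(p):p\mid n\}$, and set aside one factor $q$ of $n$ for each $q\in Q$. Each remaining prime factor $p$, counted with multiplicity, either satisfies $p=q_n(p)\le\kappa$ or is congruent to $1$ modulo $q_n(p)\in Q$. In the second case, attach $p$ to the factor $q_n(p)$ that was set aside. This writes $n$ as a product of primes at most $\kappa$ and of numbers $qm$ as in Theorem~\ref{thm:simplex} with $q\le\kappa$. Each such factor $n'$ satisfies $\cost(n')\le\kappa4^\kappa\log_2n'$, and \eqref{eq:product} gives the bound.

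(b) The claim is trivial for even $n$. Let $G$ have odd order $n$, so that $G$ is solvable by the Feit--Thompson theorem~\cite{FT}. Let $\bar G$ be the quotient of $G$ by its largest normal subgroup of order prime to $p$. Then $\bar G$ has no nontrivial normal subgroup of order prime to $p$. A minimal normal subgroup $N$ of $\bar G$ has prime-power order, and hence $|N|=p$.

By the Schur--Zassenhaus theorem, the centralizer of $N$ in $\bar G$ is $N\times K$ with $p\nmid|K|$. The centralizer is normal and $K$ is characteristic in it, so $K$ is trivial. Conjugation thus embeds $\bar G/N$ in $\operatorname{Aut}(N)\cong\Z_{p-1}$. If $\bar G=N$, then $G$ has a quotient of order $p$. Otherwise $G$ has a quotient whose order is a prime dividing both $n$ and $p-1$. In either case this prime is at least $q_n(p)$, and Proposition~\ref{prop:quotient}(b) applies.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
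Let $k\ge1$, let $p>k$ be prime, and let $n=kp$. Then
\begin{align*}
    \log_2n&\le\cost(n)\le k4^k\log_2n&&\text{if }\gcd(k,p-1)>1,\\
    p-1&\le\cost(n)\le p+k-2&&\text{if }\gcd(k,p-1)=1.
\end{align*}
\end{corollary}

\begin{proof}
In the first case $\kappa(n)\le k$, and we use \eqref{eq:support} and Theorem~\ref{thm:kappa}(a). In the second case $q_n(p)=p$, and we use Theorem~\ref{thm:kappa}(b) and~\eqref{eq:product}.
\end{proof}

Both alternatives occur for odd $n$, but a large cost is typical.

\begin{theorem}\label{thm:density}
For every $\eta>0$ there is an $\varepsilon>0$ such that the set of odd $n$ with $\cost(n)<n^\varepsilon$ has upper density at most $\eta$.
\end{theorem}

The proof is given in Appendix~\ref{app:density}. It follows that $\cost(n)$ exceeds any fixed power of $\log n$ for almost all odd $n$, whereas $\cost(n)\le2\log_2n$ for all even $n$.

\subsection{Discussion of the use in gradient tracking}

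All sequences constructed here satisfy the definition of finite-time consensus in~\cite{NJYU}, so they can be used in the algorithm GT-FT of that paper. The analysis there also applies~\eqref{eq:ftc} to windows that start in the middle of a period. Our matrices do not commute, so the period should be taken to be two passes through the sequence. Any $2\tau$ consecutive rounds contain a complete pass and therefore multiply to $\frac1n\ones\ones\tran$. For every even $n$, the guarantees of~\cite{NJYU} then apply with a parameter of order $\log n$, with one peer per iteration and one weight shared by all agents.

\section{Conclusions and future work}

The dependence of hyper-cuboids on the prime factors of $n$ has two different causes. For even $n$ it comes from commutativity, and dihedral graphs remove it, even with one peer per round. For most odd $n$ it comes from the symmetry itself, and no choice of group or weights gives a polylogarithmic cost.

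Three questions remain open. We have not determined the best constant in Theorem~\ref{thm:onepeer}, and in particular whether $(1+o(1))\log_2n$ one-peer rounds suffice. The bounds in Theorem~\ref{thm:kappa} are exponentially far apart in $\kappa$, and we do not know whether the factor $4^\kappa$ can be replaced by a polynomial. Finally, we do not know whether the hyper-cuboid cost $\sum_l(p_l-1)$ is exactly optimal among all sequences on abelian groups.

\appendix

\section{Supplementary materials for Section~\ref{sec:constructions}}\label{app:simplex}

We prove Theorem~\ref{thm:simplex}. For each prime power $p^a$ in the factorization of $m$, the prime $p$ is odd and congruent to $1$ modulo $q$. The units modulo $p^a$ thus form a cyclic group that contains an element of order $q$. This element still has order $q$ modulo $p$, since the kernel of the reduction is a $p$-group. By the Chinese remainder theorem, there is an $h\in\Z_m$ such that $h^q=1$ and $h^i-h^j$ is a unit whenever $0\le i<j<q$.

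We apply Section~\ref{sec:profiles} with $r=q$. Let $e_0,\ldots,e_{q-1}$ be the unit vectors of $\Z^q$, let $\sigma e_i=e_{i+1}$ with indices modulo $q$, and let $\varphi(v)=\sum_ih^iv_i$. Then $\varphi(\sigma v)=h\varphi(v)$. Write $|v|=\sum_iv_i$, and define
\[
    S_N=\{v\in\Z_{\ge0}^q:|v|=N\},\qquad F_{N,i}(v)=v_i\,\ones_{S_N}(v).
\]
For $N\ge1$, each $F_{N,i}$ is a copy of $F_{N,0}$, and
\begin{equation}\label{eq:sumF}
    \ones_{S_N}=\frac1N\sum_{j=0}^{q-1}F_{N,j}.
\end{equation}
For $N\le q$, we have $|S_N|\le\binom{2q-1}{q-1}\le4^{q-1}$.

\begin{lemma}\label{lem:balanced}
The profile $\ones_{S_{m-1}}$ is balanced.
\end{lemma}

\begin{proof}
Let $\chi$ be a nontrivial character of the additive group $\Z_m$, and put $z_i=\chi(h^i)$. The $z_i$ are distinct $m$th roots of unity, because each difference $h^i-h^j$ generates $\Z_m$. The sum $\sum_{v\in S_{m-1}}\chi(\varphi(v))$ is the coefficient of $X^{m-1}$ in the power series
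\[
    \prod_{i=0}^{q-1}\frac1{1-z_iX}=\frac{A(X)}{1-X^m},
\]
where $A$ is a polynomial of degree $m-q\le m-2$. This coefficient is zero. Hence every nontrivial Fourier coefficient of the image of $\ones_{S_{m-1}}$ under $\varphi$ vanishes.
\end{proof}

\begin{lemma}\label{lem:doubling}
For every $N\ge1$, the profile $F_{N,0}$ is reached from $\delta_0$ in at most $1+\log_2N$ steps of degree $q4^{q-1}$.
\end{lemma}

\begin{proof}
Let $T_t$ denote translation by $t$, so that $(T_tf)(v)=f(v-t)$. Let $D$ denote dilation by two, so that $(Df)(2u)=f(u)$ and $Df=0$ outside $2\Z^q$. Then $DT_t=T_{2t}D$, and $D$ commutes with $\sigma$. Consequently, if certain steps lead from $\delta_0$ to $f$, then doubling all their translation vectors gives steps of the same degrees that lead from $\delta_0$ to $Df$.

For $K\ge1$, we have $F_{K+1,i}(v+e_i)=(v_i+1)\ones_{S_K}(v)$. By~\eqref{eq:sumF},
\begin{equation}\label{eq:increment}
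    F_{K+1,i}=T_{e_i}\Big(F_{K,i}+\frac1K\sum_jF_{K,j}\Big).
\end{equation}

We argue by induction on $N$. If $N\le q$, then $F_{N,0}$ is supported on at most $4^{q-1}$ points, so one step suffices. Let $N>q$ and put $N'=\lceil(N-q)/2\rceil$, so that $1\le N'\le N/2$.

Each $v\in S_N$ is uniquely of the form $2u+\xi$, where $\xi\in\{0,1\}^q$, $|\xi|\equiv N\pmod2$, and $u\in S_{K_\xi}$ with $K_\xi=(N-|\xi|)/2$. Note that $K_\xi\ge N'$. Since $v_0=2u_0+\xi_0$, equation~\eqref{eq:sumF} gives
\[
    F_{N,0}=\sum_{\xi:\,|\xi|\equiv N\ (\mathrm{mod}\ 2)}T_\xi D\Big(2F_{K_\xi,0}+\frac{\xi_0}{K_\xi}\sum_jF_{K_\xi,j}\Big).
\]
By repeated use of~\eqref{eq:increment}, each $F_{K_\xi,j}$ is a nonnegative combination of the profiles $T_tF_{N',i}$ with $t\in S_{K_\xi-N'}$ and $0\le i<q$. Therefore $F_{N,0}$ is a nonnegative combination of the profiles $T_{2t+\xi}DF_{N',i}$, all of which are copies of $DF_{N',0}$.

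Every translation vector $2t+\xi$ lies in $S_{N-2N'}$, and $0\le N-2N'\le q$. So at most $q4^{q-1}$ copies occur, and $F_{N,0}$ follows from $DF_{N',0}$ in one step. By the induction hypothesis and the first paragraph, $DF_{N',0}$ is reached in at most $1+\log_2N'\le\log_2N$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simplex}]
Lemma~\ref{lem:doubling} gives $F_{m-1,0}$ in at most $1+\log_2m$ steps. By~\eqref{eq:sumF}, one more step, of degree $q-1$, gives $\ones_{S_{m-1}}$. This profile is balanced by Lemma~\ref{lem:balanced}, and Lemma~\ref{lem:lift} adds one round of degree $q-1$. The bound on the cost follows from $3+\log_2m\le4\log_2m$.
\end{proof}

\section{Supplementary materials for Section~\ref{sec:lower}}\label{app:density}

We use three classical facts about primes. The first two are due to Mertens; see \cite[Chapters~2 and~4]{MVbook}. Throughout, $p$ and $r$ denote primes.

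First, for fixed coprime $a$ and $k$,
\[
    \sum_{p\le x,\ p\equiv a\ (\mathrm{mod}\ k)}\frac1p=\frac{\log\log x}{\phi(k)}+c_{a,k}+o(1),
\]
where $\phi$ is Euler's function and $c_{a,k}$ is a constant. Second, the product
\[
    \beta_z=\prod_{2<r\le z}\Big(1-\frac1{r-1}\Big)
\]
has order $1/\log z$. Third, by the Brun--Titchmarsh inequality~\cite{MVsieve}, for $t>r$ there are at most $2t/((r-1)\log(t/r))$ primes $p\le t$ with $p\equiv1\pmod r$.

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Put $K=2/\eta$. Choose an integer $z\ge3$ with $4K/(z\beta_z)\le\eta/2$, and define $\alpha\in(0,\frac14)$ by $\beta_z\log\frac1{4\alpha}=K$. These parameters stay fixed while the integer $x$ tends to infinity.

Let $\mathcal P$ be the set of primes $p\in(x^\alpha,x^{1/4}]$ such that $p-1$ has no odd prime factor at most $z$. By the first fact,
\[
    S:=\sum_{p\in\mathcal P}\frac1p=K+o(1).
\]
We discard three kinds of integers $n\le x$.

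\emph{(i) Those with no prime factor in $\mathcal P$.} We use Tur\'an's second-moment argument. Let $\omega(n)$ count the prime factors of $n$ in $\mathcal P$. Then
\[
    \sum_{n\le x}\omega(n)\ge xS-x^{1/4},\qquad\sum_{n\le x}\omega(n)^2\le xS+xS^2.
\]
Hence $\sum_{n\le x}(\omega(n)-S)^2\le xS+2Sx^{1/4}$. At most $x/K+o(x)=\eta x/2+o(x)$ integers have $\omega(n)=0$.

\emph{(ii) Those divisible by $p^2$ for some $p\in\mathcal P$.} There are at most $x\sum_{p>x^\alpha}p^{-2}=o(x)$ of these.

\emph{(iii) Those divisible by $pr$, where $p\in\mathcal P$ and $r>z$ is a prime factor of $p-1$.} Their number is at most $x\sum1/(pr)$, summed over all such pairs. Each $p-1$ has at most $2/\alpha$ prime factors $r>x^{\alpha/2}$, so these pairs contribute at most $(2S/\alpha)x^{-\alpha/2}=o(1)$ to the sum. If $r\le x^{\alpha/2}$ and $t\ge x^\alpha$, then $\log(t/r)\ge\frac12\log t$. The Brun--Titchmarsh inequality and partial summation give
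\[
    \sum_{\substack{x^\alpha<p\le x^{1/4}\\ p\equiv1\ (\mathrm{mod}\ r)}}\frac1p\le\frac4{r-1}\Big(\frac4{\log x}+\log\frac1{4\alpha}\Big).
\]
Since $\sum_{r>z}1/(r(r-1))\le1/z$, the whole sum is at most $4K/(z\beta_z)+o(1)\le\eta/2+o(1)$.

In total, at most $\eta x+o(x)$ integers are discarded. Let $n\le x$ be odd and not discarded. By~(i) and~(ii), some $p\in\mathcal P$ divides $n$ exactly once. No prime divides both $n$ and $p-1$: the prime $2$ does not divide $n$, the odd primes up to $z$ do not divide $p-1$, and larger primes are excluded by~(iii). Thus $q_n(p)=p$, and Theorem~\ref{thm:kappa}(b) gives
\[
    \cost(n)\ge p-1>x^\alpha-1\ge n^{\alpha/2}
\]
for large $x$. The theorem follows with $\varepsilon=\alpha/2$.
\end{proof}

\end{document}
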